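# Beyond the Average Click-Through Rate: The Exact Minimax Exponent of Page-Level Web Link Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A web page displays $L$ out of $K$ links and should earn revenue while collecting at least $h$ clicks. When the click requirement only has to hold on average over time, regret and violation of order $\sqrt{T\ln T}$ are achievable. We study the requirement page by page, so that a surplus on one page cannot cancel a shortfall on another, and we allow clicks on different links to be correlated. We determine the minimax rate up to a factor $T^{o(1)}$, for every limiting ratio $K/L>1$ and all horizons between polynomial and exponential in $K$. For a fixed threshold, the rate is
$$T^{\max\{2/3,\;1-L/(2K-L)\}}.$$
For growing thresholds we give an explicit exponent, which falls below one exactly when $\ln T$ passes $4h(K/L-1)$. The main step is a lower bound showing that adaptively chosen pages are, in the worst case, no more informative than random ones. The result also gives the exact regret and sample-complexity exponents of maximum coverage with semi-bandit feedback.

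## 1 Introduction

Websites fill a few slots with links from a pool. A link gives two levels of feedback: whether it is clicked, and the revenue that follows the click. Chen, Cai, Huang and Lui [2018] proposed maximizing the compound revenue subject to a threshold $h$ on the total click-through rate. Their algorithm Con-UCB has regret and violation $O(L\sqrt{KT\ln(KT)})$.

That paper uses two notions of violation. If $u_t$ is the number of clicks in round $t$, its theorem bounds
$$\Big[\sum_t (h-u_t)\Big]_+,\qquad\text{while its experiments report}\qquad \sum_t\,[h-u_t]_+ .$$
Only the second quantity measures whether each page is attractive. For $h=1$ it counts the users who leave without clicking. In this work we ask how well the second quantity can be controlled.

The difficulty is correlation. The first quantity depends on the links only through their individual click rates, and the analysis of Con-UCB needs no independence between links. The second depends on the joint behavior of all $L$ displayed links. There are exponentially many pages, and almost none of them will ever be shown. Polynomial rates turn out to be possible nevertheless, with an exponent set by the fraction of the pool that fits on a page.

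We make three contributions.

(i) We give an algorithm that estimates the shortfall of all pages at once from randomly chosen pages (Section 4). For $h=1$, its estimation rate is the known rate of lossy population recovery [Polyanskiy et al., 2017].

(ii) We prove a matching lower bound against all adaptive algorithms (Section 5.2). This is the main technical contribution.

(iii) We obtain the exact exponent (Section 5.3). For fixed $h$ it is $2/3$ when $1<K/L\le2$, it is $4/5$ at $K=3L$, and it tends to one as $K/L$ grows. In particular, no algorithm has a page-level guarantee of the form $\mathrm{poly}(K)\sqrt{T\ln T}$.

## 2 Related work

Linear long-term constraints are well understood. Square-root bounds hold for bandits with knapsacks and their semi-bandit version [Badanidiyuru et al., 2013; Agrawal and Devanur, 2014; Sankararaman and Slivkins, 2018]. The link selection models of Cai et al. [2017] and Chen et al. [2018] are of this kind.

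For monotone nonlinear page rewards and *independent* links, square-root regret is also achievable [Chen et al., 2016; Hu and Ghuge, 2026]. With arbitrary correlation, the case $h=1$ is online maximum coverage. Efficient algorithms for it compete with a $1-1/e$ fraction of the optimum [Radlinski et al., 2008; Streeter and Golovin, 2008]. We compete with the optimum itself and do not restrict computation. Chen, Han and Wang [2021] determine the regret for nonlinear rewards under full-bandit feedback when $L$ is fixed.

Two works are closest to ours. Simchowitz, Jamieson and Recht [2016] study the case $h=1$ with dependent arms. They show that identifying the best set can require exhaustive search, using instances whose gaps are exponentially small in $L$, and they ask what happens at larger gaps. Corollary 1 gives the exact semi-bandit exponent when $K/L$ is constant.

Polyanskiy, Suresh and Wu [2017] study lossy population recovery, following Dvir et al. [2012] and Moitra and Saks [2013]; see also De et al. [2017]. Each coordinate of a random binary vector is observed independently with probability $1/r$. They show that estimating the probability of the zero vector to accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-2\max\{1,r-1\}})$ samples. Our Lemma 3 adapts their extremal function, and Laguerre polynomials appear in the related work of Jana et al. [2020].

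Their lower bound does not apply to bandits. It concerns one fixed target and erasures imposed by nature, whereas a learner can simply display the target page. We must hide the target among many pages, keep it optimal, and defeat every choice of observed links without losing anything in the exponent.

## 3 Model

A *page* is a set of $L$ links from $\{1,\dots,K\}$. In round $t$, link $i$ has a click indicator $a_i^t\in\{0,1\}$, an after-click revenue $b_i^t\in[0,1]$, and a compound reward $g_i^t=a_i^tb_i^t$ with mean $g_i$. The reward vectors are i.i.d. over time, with an arbitrary unknown joint law across links. The learner displays a page $\mathcal I_t$ and observes $(a_i^t,b_i^t)$ for $i\in\mathcal I_t$.

Let $h\ge1$ be an integer. A page with $u$ clicks pays a known penalty $f(u)$, where
$$1\le f(u)\le K\quad(u<h),\qquad f(u)=0\quad(u\ge h).$$
Examples are the shortfall $[h-u]_+$ and the failure indicator $\mathbf 1\{u<h\}$. Write
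$$u_t(S)=\sum_{i\in S}a_i^t,\qquad \ell(S)=\mathbb E f(u_t(S)),\qquad g(S)=\sum_{i\in S}g_i,$$
and extend $\ell$ and $g$ linearly to distributions $\mu$ over pages.

Even the best page may have a positive expected penalty, so the operator specifies an allowance $c$. We assume that $\ell(\mu)\le c$ is feasible, and let $\mu^*$ maximize $g(\mu)$ subject to it. Regret and violation are
$$\mathrm{Reg}(T)=Tg(\mu^*)-\sum_{t=1}^T\sum_{i\in\mathcal I_t}g_i^t,\qquad \mathrm{Vio}(T)=\Big[\sum_{t=1}^T f(u_t(\mathcal I_t))-cT\Big]_+ .$$
We study two minimax values:
$$V^*=\inf_\pi\sup\,\max\{\mathbb E\,\mathrm{Reg}(T),\mathbb E\,\mathrm{Vio}(T)\},\qquad R^*=\inf_\pi\sup\Big(\mathbb E\sum_{t=1}^T\ell(\mathcal I_t)-T\min_S\ell(S)\Big).$$
The infima are over algorithms and the suprema over instances. The value $R^*$ concerns attractiveness alone.

To isolate the exponent of $T$, we consider any sequence of problems with
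$$K/L\to r\in(1,\infty),\qquad h/\ln T\to\eta\in[0,\infty),\qquad \ln K=o(\ln T),\qquad \ln T=o(K). \tag{1}$$
Polynomial factors in $K$ are then $T^{o(1)}$, and the horizon is too short to try all pages. A fixed threshold has $\eta=0$.

For $\tau\ge0$ define
$$J(\tau)=\sup_{0<s<1}\Big\{\eta\ln s+\frac\tau2\cdot\frac{1-s}{1+s}\Big\},\qquad q(\tau)=\max\Big\{J(\tau),\ \frac{1+2J(\tau)-(r-1)\tau}{3}\Big\}.$$
The function $J$ is continuous. It vanishes for $\tau\le4\eta$ and increases strictly to infinity afterwards. The exponent will be
$$\rho(r,\eta)=1-q^*,\qquad q^*=\min_{\tau\ge0}q(\tau)\in[0,1/3]. \tag{2}$$

## 4 Algorithm

Our algorithm, Page-Deconv, uses the Laguerre polynomials $\mathcal L_v(x)=\sum_{j=0}^v\binom vj(-x)^j/j!$. Assume $q^*>0$, since otherwise every algorithm attains the exponent $\rho=1$. Fix $r'>r$, let $\tau_0$ solve $J(\tau_0)=q^*$, and put $X=\tau_0\ln T$ and $n=\lceil T^\rho\rceil$. Define
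$$F(x)=\sum_{v<h}f(v)\mathcal L_v(x),\qquad G(v)=\int_0^X e^{-x}F(x)\mathcal L_v(r'x)\,dx,$$
$$\varepsilon_0=\int_X^\infty e^{-x/2}|F(x)|\,dx,\qquad \bar G=\int_0^X e^{(r'/2-1)x}|F(x)|\,dx,\qquad \varepsilon=\varepsilon_0+\bar G\sqrt{\frac{2(K+1+\ln T)}{n}}.$$
The function $G$ converts the click count on a random part of a page into an estimate of the whole page's penalty.

**Algorithm 1: Page-Deconv**

1. For $t=1,\dots,n$, draw a set $W_t$ containing each link independently with probability $1/r'$. Display a page containing $W_t$. If some $W_t$ has more than $L$ links, play arbitrarily from then on.
2. For all pages $S$ and links $i$, set
$$\hat\ell(S)=\frac1n\sum_{t\le n}G\big(u_t(S\cap W_t)\big),\qquad \hat g_i=\frac{r'}n\sum_{t\le n}g_i^t\,\mathbf 1\{i\in W_t\}.$$
3. Let $\hat\mu$ maximize $\hat g(\mu)$ subject to $\hat\ell(\mu)\le c+\varepsilon$, choosing arbitrarily if this is infeasible. Draw all remaining pages independently from $\hat\mu$.

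For the objective $R^*$, step 3 instead commits to a minimizer of $\hat\ell$.

## 5 Theoretical Analysis

We use the following classical facts.

**Lemma 1** ([Szegő, 1975], Section 5.1 and (7.21.3)). *The polynomials $\mathcal L_v$ are orthonormal for the measure $e^{-x}dx$ on $[0,\infty)$. For $x\ge0$ and $|z|<1$,*
$$|\mathcal L_v(x)|\le e^{x/2},\qquad e^{-x/2}\sum_{v\ge0}\mathcal L_v(x)z^v=\frac1{1-z}\exp\Big(-\frac x2\cdot\frac{1+z}{1-z}\Big). \tag{3}$$

### 5.1 Upper bound

**Lemma 2.** *For every integer $u\ge0$, we have $|G(u)|\le\bar G$ and $|\mathbb E\,G(\mathrm{Bin}(u,1/r'))-f(u)|\le\varepsilon_0$. Moreover,*
$$\varepsilon_0\le T^{-q^*+o(1)},\qquad \bar G\le T^{(1-3q^*)/2+(r'-r)\tau_0/2+o(1)}.$$

*Proof.* If $Y\sim\mathrm{Bin}(u,1/r')$, then $\mathbb E\binom Yj=\binom uj (r')^{-j}$. Hence $\mathbb E\mathcal L_Y(r'x)=\mathcal L_u(x)$. Orthonormality gives $f(u)=\int_0^\infty e^{-x}F(x)\mathcal L_u(x)\,dx$. The first two claims now follow from the inequality in (3).

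On the circle $|z|=s<1$ we have $\mathrm{Re}\frac{1+z}{1-z}\ge\frac{1-s}{1+s}$. Cauchy's estimate applied to (3) therefore gives
$$e^{-x/2}|F(x)|\le\frac{K^2}{1-s}\,s^{-h}\exp\Big(-\frac x2\cdot\frac{1-s}{1+s}\Big). \tag{4}$$
Integrating over $x\ge X$ for fixed $s$, and then optimizing $s$, yields $\varepsilon_0\le T^{-J(\tau_0)+o(1)}$.

Finitely many values of $s$ approximate the supremum defining $J$ uniformly on $[0,\tau_0]$, to any desired accuracy. So (4) also gives $e^{-x/2}|F(x)|\le T^{-J(\tau)+o(1)}$, uniformly for $x=\tau\ln T\le X$.

For $\tau<\tau_0$ we have $J(\tau)<q^*$, so the second term of $q(\tau)$ is at least $q^*$. Equivalently,
$$(r-1)\tau/2-J(\tau)\le(1-3q^*)/2.$$
Substituting into the definition of $\bar G$ finishes the proof. ∎

**Theorem 1.** *Under (1), $V^*$ and $R^*$ are at most $T^{\rho(r,\eta)+o(1)}$.*

*Proof.* We may assume $q^*>0$. Since $r'>r$, the probability that some $W_t$ has more than $L$ links is at most $Te^{-\Omega(K)}\le1/T$. Define the estimates by step 2 even in that case.

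By Lemma 2, Hoeffding's inequality and a union bound over at most $2^K$ pages, we have $\max_S|\hat\ell(S)-\ell(S)|\le\varepsilon$ with probability at least $1-1/T$. Also $\mathbb E|\hat g_i-g_i|\le\sqrt{r'/n}$.

Outside the two failure events, $\mu^*$ is feasible in step 3. Consequently
$$\ell(\hat\mu)\le c+2\varepsilon,\qquad g(\mu^*)-g(\hat\mu)\le2\sum_i|\hat g_i-g_i|.$$
It follows that
$$\mathbb E\,\mathrm{Reg}\le Ln+2KT\sqrt{r'/n}+2L,\qquad \mathbb E\,\mathrm{Vio}\le Kn+2\varepsilon T+K\sqrt T+2K,$$
where $K\sqrt T$ bounds the fluctuation of the realized penalties. The second bound also holds for the objective $R^*$.

Lemma 2 gives $\varepsilon\le T^{-q^*+(r'-r)\tau_0/2+o(1)}$, and $n^{-1/2}\le T^{-q^*}$ because $q^*\le1/3$. Let $r'\downarrow r$. ∎

### 5.2 Lower bound

We divide the pool into $k=\Theta(\ln T)$ regions and perturb the click distribution by a product of $k$ factors, one per region. Three lemmas describe a single factor, the effect of the product on the penalty, and the way its location is hidden.

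For a random variable $\phi\in[-1,1]$ and an observation $Y$, let
$$Q(\phi\mid Y)=\mathbb E\big[(\mathbb E[\phi\mid Y])^2\big]=\sup_{|\psi|\le1}\mathbb E\big[2\phi\,\psi(Y)-\psi(Y)^2\big]. \tag{5}$$
The last integrand lies in $[-3,1]$. So changing the law of $(\phi,Y)$ changes $Q$ by at most four times the total variation distance.

For constants $\beta\in[1/2,1)$ and $x>0$, write
$$D(y)=1-\beta(1-y),\qquad \chi(y)=e^{-x(1/D(y)-1)}\qquad(0\le y\le1).$$
Note that $\chi(y)\ge\chi(0)>0$.

**Lemma 3.** *There are a distribution $\nu$ with positive mean on a finite set $\{0,\dots,U\}$ and a function $\phi$ with values in $[-1,1]$ such that, for $u\sim\nu$, we have $\mathbb E\phi(u)=0$ and:*

*(a) The polynomial $\Psi(z)=\mathbb E[\phi(u)z^u]$ satisfies $|\Psi(z)-\Psi_0(z)|\le e^{-x}$ for $|z|\le1$, where*
$$\Psi_0(z)=\frac{1-\beta}{2(1-\beta z)}\exp\Big(-\frac x2\cdot\frac{1+\beta z}{1-\beta z}\Big).$$

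*(b) $Q(\phi(u)\mid \mathrm{Bin}(u,y))\le\chi(y)/3$ for all $y\in[0,1]$.*

*Proof.* See Appendix A. ∎

**Lemma 4.** *Fix $\tau>4\eta$ and $\delta>0$. Take $\beta$ sufficiently close to one, and then $x$ sufficiently large. Let $k=\lfloor\tau\ln T/x\rfloor$, and let $u_1,\dots,u_k$ be independent with law $\nu$. For all large $T$, there is $h_0\in\{0,\dots,h-1\}$ such that*
$$\theta:=\mathbb E\Big[f\Big(h_0+\sum_ju_j\Big)\prod_j\phi(u_j)\Big]\quad\text{satisfies}\quad|\theta|\ge T^{-J(\tau)-\delta}.$$

*Proof.* See Appendix B. ∎

The next lemma removes the advantage of adaptivity. Whichever fraction $y$ of a region is displayed, it reveals essentially no more about a typical candidate set than independent sampling at rate $y$.

**Lemma 5.** *Fix $\beta,x,\nu,\phi$ as in Lemma 3. For every sufficiently large $m$ and all sufficiently large $B$, there are a region of at most $B$ links, distinct candidate subsets $C_1,\dots,C_m$ of a common size $B'\le(1-\beta)B$, and a random set of clicked links with these properties:*

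*(a) The click counts $u_1,\dots,u_m$ on the candidates are independent with law $\nu$.*

*(b) For every subset $S$ of the region, with $Y_S$ denoting the clicks on $S$,*
$$\frac1m\sum_{\sigma=1}^mQ(\phi(u_\sigma)\mid Y_S)\le\chi(|S|/B). \tag{6}$$

*Proof.* See Appendix C. ∎

Call such a region *hidden*. An *open* region has $B$ links and a single candidate, the whole region. Its clicked set is a uniformly random subset of size $u\sim\nu$. Sampling at most $U$ links with or without replacement differs by at most $U^2/B$ in total variation. So by Lemma 3(b) and (5), open regions also satisfy (6), with $m=1$, when $B$ is large.

**Theorem 2.** *Under (1), $V^*$ and $R^*$ are at least $T^{\rho(r,\eta)-o(1)}$.*

*Proof.* Fix $\tau>4\eta$ and $0<\delta<(r-1)\tau/2$. Choose the constants in this order: $\beta$ close to one, with $1-\beta<1/r$; then $x$ large; then $\nu,\phi$; then $m$ large. None of them depends on $T$. Take $k,h_0,\theta$ from Lemma 4. All statements below are for large $T$.

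**The pool.** Let $B=\lfloor(K-h)/(k+1)\rfloor$. By (1), $B\to\infty$ and $kB=(1+o(1))K$. Let $k_0$ be the largest integer with
$$k_0B+(k-k_0)B'\le L-h.$$
Then $0\le k_0\le(1/r+o(1))k$. Use $k_0$ open regions and $k_1=k-k_0$ hidden regions. Add a set $Z$ of $L-k_0B-k_1B'$ *anchor* links.

We have $h\le|Z|<h+B$, so at most $K$ links have been used. The remaining links are never clicked, and all revenues are zero.

A page is *valid* if it consists of $Z$ and one candidate from each region. Write it as $S_\sigma$, where $\sigma=(\sigma_1,\dots,\sigma_k)$ lists the candidates. It has exactly $L$ links. For large $m$, the number of valid pages is $m^{k_1}\ge T^2$.

**The reference law $P_0$.** Set $\Gamma=K^{-m-1}/4$ and $w=\Gamma/K$. With probability $w$ the user is *ordinary*. An ordinary user clicks $h_0$ fixed anchors and, independently in each region, the random set described above.

Otherwise the user is a *tester* and performs one of $k+1$ equally likely tests:

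- In test $0$, the user clicks a uniformly random $h$-subset of $Z$.
- In test $j\ge1$, the user clicks $h-1$ fixed anchors and one independent uniform link from each candidate of region $j$.

A valid page receives at least $h$ clicks from every tester. An invalid page misses an anchor or contains no candidate of some region. It therefore receives fewer than $h$ clicks from a tester with probability at least $K^{-m}/(k+1)\ge4\Gamma$. Thus, *whatever ordinary users do*,
$$\ell(S)\le\Gamma\ \text{ for valid }S,\qquad \ell(S)\ge2\Gamma\ \text{ for invalid }S. \tag{7}$$
Under $P_0$, all valid pages have the same expected penalty $\ell_0$.

**The instances.** Put
$$\alpha=\max\Big\{0,\frac{1-J(\tau)-(r-1)\tau}3\Big\},\qquad \kappa=\tfrac12T^{-\alpha},$$
so that $\alpha+J(\tau)=q(\tau)$. Let $u_{j,\sigma_j}$ be the click count on candidate $\sigma_j$ of region $j$. Define $P_\sigma$ by its density relative to $P_0$:
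$$1-\kappa\,\mathrm{sgn}(\theta)\,\mathbf 1\{\text{ordinary}\}\prod_{j=1}^k\phi(u_{j,\sigma_j}).$$
Since $\mathbb E\phi=0$, this is a probability law, and it leaves the testers and their probability unchanged.

Under $P_\sigma$, the page $S_\sigma$ has expected penalty $\ell_0-\Delta$, where
$$\Delta=w\kappa|\theta|\ge T^{-q(\tau)-2\delta}.$$
Any other valid page uses a different candidate in some region $j$. For an ordinary user under $P_0$, the factor $\phi(u_{j,\sigma_j})$ has mean zero. By Lemma 5(a), it is independent of that page's count and of the other factors. That page therefore still has expected penalty $\ell_0$.

Set $c=\ell_0-\Delta$, which does not depend on $\sigma$. Then $P_\sigma$ is feasible and $S_\sigma$ is its unique optimal page. Other valid pages exceed $c$ by $\Delta$. By (7), invalid pages exceed it by at least $\Gamma\ge\Delta$.

**Information in one round.** For a page $S$, let $I(S)$ be the KL divergence from its observation law under $P_0$ to that under $P_\sigma$, averaged over uniform $\sigma$. Let $y_jB$ be the number of its links in region $j$.

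Revealing the user's type can only increase the divergence. Use $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the independence of the regions, and (6). This gives
$$I(S)\le\kappa^2\,\mathbb E_\sigma\prod_jQ\big(\phi(u_{j,\sigma_j})\mid Y_{S\cap\text{region }j}\big)\le\kappa^2\exp\Big(-x\sum_j\Big(\frac1{D(y_j)}-1\Big)\Big).$$
The average of the $y_j$ is at most $1/r+o(1)$. The function $1/D$ is convex and decreasing, and $1/D(1/r)\to r$ as $\beta\to1$. So for $\beta$ close to one,
$$I(S)\le T^{-2\alpha-(r-1)\tau+\delta}\quad\text{for every page }S. \tag{8}$$
A valid page has $D(y_j)\le2(1-\beta)$ in every hidden region. Since $xk_1\ge(1-1/r-o(1))\tau\ln T$, taking $\beta$ close to one also ensures
$$I(S)\le T^{-2}\quad\text{for every valid page }S. \tag{9}$$

**The adaptive learner.** Fix any algorithm with input $c$, and let $M=\lceil T^{2\alpha+(r-1)\tau-2\delta}\rceil$. Stop its run after round $T$ or after its $M$-th invalid page, whichever comes first.

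The law of the run under $P_0$ does not depend on $\sigma$. By the chain rule, (8) and (9), the average divergence between the stopped runs under $P_0$ and $P_\sigma$ is
$$\mathbb E_0\sum_{t\le\text{stop}}I(\mathcal I_t)\le MT^{-2\alpha-(r-1)\tau+\delta}+T^{-1}=o(1).$$
Under $P_0$, the run displays $S_\sigma$ for at most a $1/T$ fraction of the indices $\sigma$. By Pinsker's inequality, there is a $\sigma$ for which the stopped run under $P_\sigma$ avoids $S_\sigma$ with probability $1-o(1)$.

On that event, $\sum_t(\ell(\mathcal I_t)-c)\ge\min\{M\Gamma,T\Delta\}$. The sum is always nonnegative. Since $2\alpha+(r-1)\tau\ge1-q(\tau)$, we obtain
$$\mathbb E\,\mathrm{Vio}(T)\ge\mathbb E\sum_t(\ell(\mathcal I_t)-c)\ge T^{1-q(\tau)-3\delta}.$$
Because $c=\min_S\ell(S)$, the same bound holds for $R^*$.

Finally, $q$ is continuous and is nonincreasing on $[0,4\eta]$. Its infimum over $\tau>4\eta$ is therefore $q^*$. Let $\delta\downarrow0$ and optimize $\tau$. ∎

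### 5.3 The minimax exponent

**Theorem 3.** *Under (1), for every penalty $f$ allowed in Section 3,*
$$V^*=T^{\rho(r,\eta)+o(1)},\qquad R^*=T^{\rho(r,\eta)+o(1)}.$$
*Moreover,*
$$\rho(r,0)=\max\Big\{\frac23,\ 1-\frac1{2r-1}\Big\},\qquad\text{and}\qquad\rho(r,\eta)=1\iff4\eta(r-1)\ge1.$$

*Proof.* Combine Theorems 1 and 2. For $\eta=0$ we have $J(\tau)=\tau/2$, so
$$q(\tau)=\max\{\tau/2,\ (1-(r-2)\tau)/3\}.$$
The minimum is at $\tau=0$ if $r\le2$, and at $\tau=2/(2r-1)$ otherwise. For general $\eta$, we have $q^*=0$ exactly when some $\tau\le4\eta$ satisfies $(r-1)\tau\ge1$. ∎

The theorem already applies at polynomial horizons. For every $r$, $\eta$ and $\delta>0$ there is a constant $C$ with the following property. Both values lie in $[T^{\rho-\delta},T^{\rho+\delta}]$ whenever $K^C\le T\le e^{K/C}$ and $K/L$, $h/\ln T$ are within $1/C$ of $r$, $\eta$. Otherwise, counterexamples with $C\to\infty$ would form a sequence satisfying (1).

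**Corollary 1.** *Fix $h$; the case $h=1$ is maximum coverage.*

*(a) Suppose $K/L\to r\in(1,\infty)$ and $\ln K\ll\ln(1/\epsilon)\ll K$. The minimax number of rounds needed to output a page with expected excess penalty at most $\epsilon$ is $\epsilon^{-2\max\{1,r-1\}+o(1)}$.*

*(b) Under (1), the minimax regret against the best fixed page remains $T^{\rho(r,0)+o(1)}$ when an oblivious adversary chooses the click vectors.*

*(c) If $K/L\to\infty$ and $\ln L\ll\ln T\ll L$, then $V^*,R^*\ge T^{1-o(1)}$.*

*Proof.* (a) Note that $\rho/(1-\rho)=2\max\{1,r-1\}$. The exploration phase of Algorithm 1 gives the upper bound. Suppose $\epsilon^{-\gamma}$ rounds sufficed along a subsequence, for some smaller $\gamma>0$. Committing to the output until $T=\epsilon^{-\gamma-1}$ would give $R^*=O(KT^{\gamma/(\gamma+1)})$, contradicting Theorem 2.

(b) The lower bound is inherited from the stochastic case. For the upper bound, explore as in step 1 with probability $\gamma=T^{-q^*}$ in each round. Otherwise sample a page from exponential weights with loss estimates
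$$\gamma^{-1}\mathbf 1\{\text{explore}\}\,G(u_t(S\cap W_t)).$$
These estimates have bias at most $\varepsilon_0$, magnitude at most $\bar G/\gamma$, and second moment at most $\bar G^2/\gamma$. With learning rate $\sqrt{\gamma/T}/\bar G$, the standard second-order bound gives regret
$$O\big(K\gamma T+\varepsilon_0T+K\bar G\sqrt{T/\gamma}\big).$$
Apply Lemma 2 and let $r'\downarrow r$.

(c) Carry out the construction of Theorem 2 on $\lceil rL\rceil$ links, leave all other links unclicked, and let $r\to\infty$. ∎

## 6 Conclusion

We determined the exact minimax exponent of link selection when attractiveness is measured page by page and clicks may be correlated. It depends only on $K/L$ and $h/\ln T$, and not on the shape of the penalty. Random exploration followed by commitment attains it.

The result is statistical and worst-case. Algorithm 1 enumerates pages, and the underlying coverage problem is NP-hard to approximate beyond $1-1/e$ [Feige, 1998]. The constants in the lower bound are very large, so it does not predict performance on a particular dataset. The precise polynomial dependence on $K$, and the finer rate when $K/L$ grows, remain open.

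## Appendix A: Proof of Lemma 3

Let $u^\circ$ be geometric, with $\Pr(u^\circ=v)=(1-\beta)\beta^v$, and put $\phi_0=e^{-x/2}\mathcal L_{u^\circ}(x)$. By (3), $|\phi_0|\le1$ and $\mathbb E[\phi_0z^{u^\circ}]=2\Psi_0(z)$. In particular, $0<\mathbb E\phi_0\le e^{-3x/2}$.

Let $Y\sim\mathrm{Bin}(u^\circ,y)$, $D=D(y)$ and $\beta'=\beta y/D$. Then
$$1-\beta(1-y+yz)=D(1-\beta'z),\qquad (1-\beta)/D=1-\beta'.$$
So $Y$ is geometric with ratio $\beta'$. Applying (3) again,
$$\mathbb E[\phi_0z^Y]=2\Psi_0(1-y+yz)=e^{x/2-x/D}(1-\beta')\sum_v\mathcal L_v(x/D)(\beta'z)^v.$$
Comparing coefficients gives
$$\mathbb E[\phi_0\mid Y]=e^{x/2-x/D}\mathcal L_Y(x/D).$$
Its square is at most $\chi(y)$ by (3). Hence the centered variable $\phi^\circ=(\phi_0-\mathbb E\phi_0)/2$ lies in $[-1,1]$ and satisfies $Q(\phi^\circ\mid Y)\le\chi(y)/4$.

Now let $\nu$ be the law of $u=\min\{u^\circ,U\}$, and let $\phi(u)=\mathbb E[\phi^\circ\mid u]$. Since $\Pr(u\ne u^\circ)\le\beta^U$, we get
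$$|\Psi-\Psi_0|\le\tfrac12e^{-3x/2}+2\beta^U,\qquad Q(\phi(u)\mid\mathrm{Bin}(u,y))\le\tfrac14\chi(y)+4\beta^U,$$
the second by (5). A sufficiently large $U$ gives both claims. ∎

## Appendix B: Proof of Lemma 4

We use the classical comparison between the maximum modulus of a polynomial and its largest term. Let
$$\tilde f(z)=\sum_{i=0}^{h-1}f(h-1-i)z^i,\qquad P(z)=\tilde f(z)\Psi(z)^k=\sum_vp_vz^v.$$
For $v<h$, the coefficient $p_v$ equals $\theta$ with $h_0=h-1-v$. So it suffices to find a large coefficient of index below $h$.

Write $\lambda(s)=-\frac\tau2\cdot\frac{1-s}{1+s}$. We first show that, for any $\delta'>0$, suitable $\beta$ and $x$ give
$$T^{\lambda(s)-\delta'}\le\max_{|z|=s}|P(z)|\le T^{\lambda(s)+\delta'} \tag{10}$$
for each fixed $s\in[0,1)$ and all large $T$.

Let $E_s=\exp(-\frac x2\cdot\frac{1-\beta s}{1+\beta s})$, so that $E_s\ge e^{-x/2}$. For large $x$, Lemma 3(a) gives
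$$\max_{|z|=s}|\Psi(z)|\le E_s,\qquad|\Psi(-s)|>\tfrac{1-\beta}8E_s.$$
For $s>0$, the second inequality persists on an arc of the circle that does not depend on $T$.

On this circle $|\tilde f|\le K^2$. By Jensen's formula, the mean of $\ln|\tilde f|$ over the circle is at least $\ln f(h-1)\ge0$. So $|\tilde f|\ge K^{-O(1)}=T^{-o(1)}$ somewhere on the arc. For $s=0$, use $\tilde f(0)\ge1$ directly.

Raise the bounds on $\Psi$ to the power $k$. Taking $\beta$ close to one, and then $x^{-1}\ln\frac8{1-\beta}$ small, proves (10).

If $\eta=0$, then $J(\tau)=\tau/2$, and (10) at $s=0$ shows that $v=0$ works.

Suppose $\eta>0$. The function $\omega(s)=s\lambda'(s)=\tau s/(1+s)^2$ increases strictly from $0$ to $\tau/4>\eta$ on $[0,1]$. Let $\omega(s_*)=\eta$, so that $J(\tau)=\eta\ln s_*-\lambda(s_*)$. For small $\gamma>0$ put $s_i=s_*e^{-i\gamma}$ for $i=1,2,3$, and choose $v$ to maximize $|p_v|s_2^v$.

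Since $\deg P=O(\ln T)$, inequality (10) and Cauchy's estimate give
$$|p_v|s_2^v\ge T^{\lambda(s_2)-2\delta'},\qquad|p_v|s_i^v\le T^{\lambda(s_i)+\delta'}\quad(i=1,3).$$
Dividing these inequalities yields
$$\omega(s_3)-\frac{3\delta'}\gamma\le\frac v{\ln T}\le\omega(s_1)+\frac{3\delta'}\gamma.$$
For $\delta'$ small enough in terms of $\gamma$, the right side is strictly below $\eta$. Hence $v<h$ for large $T$. Moreover,
$$\log_T|p_v|\ge\lambda(s_2)-\Big(\omega(s_3)-\frac{3\delta'}\gamma\Big)\ln s_2-2\delta'.$$
The right side tends to $-J(\tau)$ as $\gamma$ and $\delta'/\gamma$ tend to zero. ∎

## Appendix C: Proof of Lemma 5

We label each link by the set of candidates that contain it, as in the long code [Bellare et al., 1998].

**Construction.** Take a large constant $N\ge2U$, and put $p=\mathbb E u/N$. We may assume $p\le1-\beta$. The region has $N$ layers. For each label $\xi\in\{0,1\}^m$, each layer contains
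$$\big\lfloor(B/N)\,p^{|\xi|}(1-p)^{m-|\xi|}\big\rfloor$$
links with that label. Candidate $C_\sigma$ consists of all links with $\xi_\sigma=1$. For large $B$ the candidates are distinct, and they have a common size of at most $pB$.

Draw an $N\times m$ binary matrix $\Xi$ with independent columns. Column $\sigma$ has $u_\sigma\sim\nu$ ones, in uniformly random positions. In layer $i$, the user clicks one link $X_i$, chosen uniformly among those labeled by row $i$. The click count on $C_\sigma$ is then $u_\sigma$, which proves (a).

Fix $S$, and let $y=|S|/B$. Let $A=\{i:X_i\in S\}$ be the set of visible layers. The observation $Y_S$ is equivalent to $(A,X_A)$, where $X_A=(X_i)_{i\in A}$.

**The number of visible layers concentrates.** Each row of $\Xi$ has independent Bernoulli($p$) entries. So every link is clicked with probability $(1+o(1))N/B$ as $B\to\infty$. Hence $\mathbb E|A|/N=y+o(1)$, uniformly in $S$.

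Two entries of one column have covariance
$$\frac{\mathbb E[u(u-1)]}{N(N-1)}-p^2.$$
Both terms lie in $[0,pU/N]$, so the correlation $\varrho$ of the two entries satisfies $|\varrho|\le2U/N$.

This bound tensorizes [Witsenhausen, 1975]. Let $\psi_i(\xi)$ be the fraction of links in layer $i$ with label $\xi$ that belong to $S$. Expanding in the orthonormal $p$-biased product basis gives, for $i\ne i'$,
$$\mathrm{Cov}\big(\mathbf 1\{i\in A\},\mathbf 1\{i'\in A\}\big)=\sum_{\emptyset\ne H\subseteq[m]}\varrho^{|H|}\hat\psi_i(H)\hat\psi_{i'}(H)\le|\varrho|/4.$$
Therefore $\mathrm{Var}(|A|/N)\le U/N$, regardless of $m$, and
$$\mathbb E\big||A|/N-y\big|\le\sqrt{U/N}+o(1). \tag{11}$$

**Which layers are visible says little about a typical column.** For a fixed $I\subseteq[N]$, let
$$M_{\sigma,I}=\mathbb E[\phi(u_\sigma)\mid X_I],\qquad \pi_I=\Pr(A=I\mid X_I).$$
On the event $A=I$ we have $\mathbb E[\phi(u_\sigma)\mid Y_S]=M_{\sigma,I}+E_{\sigma,I}$, where
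$$E_{\sigma,I}=\pi_I^{-1}\,\mathbb E\big[(\phi(u_\sigma)-M_{\sigma,I})\mathbf 1\{A=I\}\mid X_I\big].$$
Given $X_I$, the columns of $\Xi$ remain independent. So the variables $\phi(u_\sigma)-M_{\sigma,I}$ are conditionally orthogonal, with norms at most one. Bessel's inequality gives $\sum_\sigma(\pi_IE_{\sigma,I})^2\le\pi_I$. Hence $\mathbb E[\mathbf 1\{A=I\}\sum_\sigma E_{\sigma,I}^2]\le1$. Summing over $I$,
$$\frac1m\sum_\sigma\mathbb E\,E_{\sigma,A}^2\le\frac{2^N}m. \tag{12}$$

**Comparison with independent sampling.** For fixed $I$, the variable $M_{\sigma,I}$ depends only on the number of ones that column $\sigma$ has in the rows $I$. The variables $M_{\sigma,I}^2$ are therefore i.i.d. in $[0,1]$, with some mean $Q_I$. Summing their expected deviations over all $I$ gives
$$\frac1m\sum_\sigma\mathbb E\,M_{\sigma,A}^2\le\mathbb E\,Q_A+\frac{2^N}{\sqrt m}. \tag{13}$$
Given $u_\sigma$, this number of ones is hypergeometric. Its total variation distance from $\mathrm{Bin}(u_\sigma,y)$ is at most $U^2/N+U\,\big||I|/N-y\big|$. By (5) and Lemma 3(b),
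$$Q_I\le\tfrac13\chi(y)+\frac{4U^2}N+4U\,\big||I|/N-y\big|. \tag{14}$$

Combining (11)–(14) with $(M+E)^2\le2M^2+2E^2$, we obtain
$$\frac1m\sum_\sigma Q(\phi(u_\sigma)\mid Y_S)\le\tfrac23\chi(y)+\frac{8U^2}N+8U\sqrt{\frac UN}+\frac{2^{N+2}}{\sqrt m}+o(1).$$
Choose $N$, then $m$, then $B$ large enough that the error terms sum to at most $\chi(0)/3$. Since $\chi(0)\le\chi(y)$, this proves (6) for every $S$. ∎
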